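\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,parskip,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Cost of Mixing Two Concepts: A Short Proof of Varimax Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Varimax rotation turns the principal directions of an embedding matrix into interpretable concepts. Zhao, Li, Sala and Rohe justify this step with an identification theorem: for independent loadings with kurtosis at least three and arbitrary variances, the expected Varimax objective is maximized exactly at the true rotation, up to order and signs. We give a short proof from first principles. One variance computation writes the expected objective as a constant minus a cost for each pair of concepts that the rotation mixes, and the maximizers can be read from this formula. The same argument shows that, for centered loadings, identification holds if and only if every pair has positive cost. This criterion also admits kurtosis below three. It exposes an exception that the original statement needs, namely two concepts with equal variance and kurtosis exactly three.
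\end{abstract}

\section{Introduction}

Varimax \citep{kaiser1958} is a standard way to choose interpretable axes within a principal subspace. \citet{zhao2025} use it to factor CLIP embeddings into sparse loadings and an orthonormal concept dictionary. Their main guarantee is an \emph{identification theorem}, which says that the expected Varimax objective singles out the true concepts. Since the dictionary is orthonormal, all scale sits in the loadings, and the theorem must allow their variances to differ.

Earlier arguments are of two kinds. The first assumes unit variances \citep{rohe2023,han2022,miettinen2015}. Every direction then has the same second moment, and the problem reduces to a weighted sum of fourth powers of the entries of an orthogonal matrix. This is brief, but it leaves out concepts of different strengths. The second, that of \citet{zhao2025}, allows any variances. It expands the fourth moment and the squared sample second moment separately, recombines them, and bounds the two resulting sums by different inequalities.

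We avoid both the separate expansions and the bounds. Varimax measures the variance of a squared loading, and the square of a sum of independent centered variables is a sum of \emph{uncorrelated} terms. Adding their variances and grouping by pairs gives \textbf{\emph{one identity that shows the maximum, all the maximizers, and the exact condition for identification}}. The proof needs no cumulants, no convexity or Cauchy--Schwarz inequality, and no auxiliary lemma. Table~\ref{tab:compare} summarizes the comparison, and Appendix~\ref{app:related} credits the classical ideas involved.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & \textbf{Unit variance} & \textbf{Zhao et al.} & \textbf{Here}\\
\midrule
\textbf{Unequal variances} & & \checkmark & \checkmark\\
\textbf{A single sum to optimize} & \checkmark & & \checkmark\\
\bottomrule
\end{tabular}
\caption{Arguments for Varimax identification.}
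\label{tab:compare}
\end{table}

We proceed in three steps:
\begin{itemize}
\item In Section~\ref{sec:cost}, we recall the objective and define the cost of mixing two concepts.
\item In Section~\ref{sec:theory}, we state the identification theorem in its exact form and explain where the original wording must be corrected.
\item In Appendix~\ref{app:proofs}, we give the proofs. Appendix~\ref{app:main} is the whole proof of the theorem.
\end{itemize}

\section{Mixing Cost for Pairs of Concepts}\label{sec:cost}

We first write the objective as a sum of variances (Sec.~\ref{sub:objective}). We then introduce the quantity that governs identification and evaluate it on examples (Sec.~\ref{sub:cost}).

\subsection{Varimax as a Sum of Variances}\label{sub:objective}

Let $\cO(k)$ be the group of $k\times k$ orthogonal matrices, and let $\cP(k)\subset\cO(k)$ be the signed permutation matrices. For $U\in\R^{n\times k}$ and $R\in\cO(k)$, the Varimax objective is
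\begin{equation}\label{eq:varimax}
v(U,R)=\sum_{\ell=1}^k\left[\frac1n\sum_{i=1}^n (UR)_{i\ell}^4-\Bigl(\frac1n\sum_{i=1}^n (UR)_{i\ell}^2\Bigr)^2\right].
\end{equation}
The $\ell$-th bracket is the sample variance, with divisor $n$, of the squared entries in column $\ell$ of $UR$. It is identically zero when $n=1$, so we take $n\ge2$ throughout.

\subsection{Measuring the Cost of a Mixture}\label{sub:cost}

Let $X=(X_1,\dots,X_k)$ be a row vector of independent, centered loadings with positive variances and finite fourth moments. Write
\[
\sigma_j^2=\E X_j^2,\qquad \kappa_j=\E X_j^4/\sigma_j^4,\qquad \tau_j=\Var(X_j^2)=(\kappa_j-1)\sigma_j^4 .
\]

\begin{definition}[Mixing Cost]
The \emph{mixing cost} of two concepts $h\ne j$ is
\begin{equation}\label{eq:cost}
\begin{aligned}
\Delta_{hj}&=\tau_h+\tau_j-4\sigma_h^2\sigma_j^2\\
&=(\kappa_h-3)\sigma_h^4+(\kappa_j-3)\sigma_j^4+2(\sigma_h^2-\sigma_j^2)^2 .
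\end{aligned}
\end{equation}
The two concepts are \emph{tied} if $\kappa_h=\kappa_j=3$ and $\sigma_h^2=\sigma_j^2$.
\end{definition}

Heavy tails and a difference in scale both make a pair costly to mix. The following examples are direct substitutions in \eqref{eq:cost}.

\begin{example}[Gaussian Loadings Are Separated Only by Scale]\label{ex:gauss}
Two Gaussian loadings have cost $2(\sigma_h^2-\sigma_j^2)^2$. If their variances agree, they are tied and the cost is zero.
\end{example}

\begin{example}[A Heavy Tail Can Offset a Light Tail]\label{ex:light}
A Laplace loading ($\kappa=6$) and a uniform loading ($\kappa=9/5$), both of unit variance, have cost $9/5>0$.
\end{example}

\section{Theoretical Results: Identification and Its Limits}\label{sec:theory}

We now show that the mixing costs decide whether Varimax recovers the concepts. We then describe the maximizers when there are ties, and show that centering cannot be omitted.

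\subsection{Concept Identification}

We work in the model of \citet[Section~4.1]{zhao2025}.

\begin{assumption}[Loading model]\label{assum}
The entries of the random matrix $Z\in\R^{n\times k}$ have positive variances and finite fourth moments, and (i) the rows are i.i.d., (ii) the entries within a row are independent, (iii) every entry has kurtosis at least $3$.
\end{assumption}

Put $\tilde Z=Z-\E Z$, and apply the notation of Section~\ref{sub:cost} to the first row $X$ of $\tilde Z$. Condition (iii) reads $\kappa_j\ge3$, and its only role is to fix the sign of the costs.

\begin{theorem}[Exact condition for Varimax identification]\label{thm:main}
Let $Z$ satisfy Assumption~\ref{assum}, except possibly for (iii), and let $\tilde R\in\cO(k)$. Then
\begin{equation}\label{eq:ident}
\argmax_{R\in\cO(k)}\ \E\,v(\tilde Z\tilde R^\top,R)=\{\tilde RP: P\in\cP(k)\}
\end{equation}
if and only if $\Delta_{hj}>0$ for all $h<j$. In particular, when (iii) holds, \eqref{eq:ident} is true if and only if no two concepts are tied.
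\end{theorem}

Under (iii), identification therefore holds for arbitrary variances as soon as at most one kurtosis equals $3$. Example~\ref{ex:light} shows that it can also hold without (iii).

\subsection{Ties and Centering}\label{sub:limits}

Apart from the requirement $n\ge2$, the statement printed in \citep{zhao2025} needs two corrections. First, it asserts identification under (i)--(iii) without excluding ties.\footnote{The proof in \citep{zhao2025} uses $\E X_j^4\ge3\sigma_j^4$, which is our reading of (iii). An earlier section of that paper uses the word kurtosis for $\kappa-3$. On that reading (iii) means $\kappa_j\ge6$, there are no ties, and Theorem~\ref{thm:main} gives \eqref{eq:ident} without exception.} This fails for i.i.d.\ standard Gaussian entries with $k\ge2$, where every rotation has the same expected objective. Our proof gives the complete answer under the unaltered assumption.

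\begin{corollary}[Maximizers in the presence of ties]\label{cor:ties}
Under Assumption~\ref{assum}, a matrix $R\in\cO(k)$ maximizes $\E\,v(\tilde Z\tilde R^\top,R)$ if and only if any two nonzero entries in the same column of $\tilde R^\top R$ lie in the rows of tied concepts. Hence every $\tilde RP$ with $P\in\cP(k)$ is a maximizer, and every maximizer recovers, up to sign, each concept that is tied to no other.
\end{corollary}

Second, the printed statement defines $\tilde Z$ but has $Z$ in its display, while its proof works with $\tilde Z$. The centered version is the right one.

\begin{example}[Uncentered Loadings Are Not Identified]\label{ex:mean}
Let $k=2$, and let the i.i.d.\ rows of $Z$ consist of independent Laplace variables with means $1,1$ and variances $2,1$. Assumption~\ref{assum} holds and there is no tie, yet no signed permutation maximizes $R\mapsto\E\,v(Z,R)$.
\end{example}

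\section{Conclusion}

The expected Varimax objective is a constant minus a sum of pairwise mixing costs. This identity proves the identification theorem of \citet{zhao2025} for centered loadings in every case where it is true, and it replaces the kurtosis hypothesis by a necessary and sufficient condition.

\paragraph{Limitations.} Like the original theorem, ours concerns global maximizers of the expected objective, with loadings centered at their population means. It gives no bound on sampling error and no convergence guarantee for a Varimax algorithm. Whether the loadings of real CLIP embeddings are close to independent is an empirical question that we do not address.

\newpage
\appendix

Appendix~\ref{app:glossary} collects the notation, Appendix~\ref{app:related} compares our argument with earlier ones, and Appendix~\ref{app:proofs} contains the proofs.

\section{Glossary}\label{app:glossary}

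\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$Z,\ \tilde Z,\ X$ & Loading matrix, its centered version, and the first row of $\tilde Z$\\
$\sigma_j^2,\ \kappa_j,\ \tau_j$ & Variance of $X_j$, kurtosis of $X_j$, and variance of $X_j^2$\\
$\cO(k),\ \cP(k)$ & Orthogonal matrices and signed permutation matrices\\
$v(U,R)$ & Varimax objective \eqref{eq:varimax}\\
$\Delta_{hj}$ & Mixing cost \eqref{eq:cost} of concepts $h$ and $j$\\
$L(O)$ & Total mixing cost of $O\in\cO(k)$, see \eqref{eq:identity}\\
\bottomrule
\end{tabular}
\end{center}

\section{Extended Related Work}\label{app:related}

\noindent\textbf{Identification with Equal Variances.}
\citet{rohe2023} showed that Varimax identifies independent factors of equal variance and kurtosis above three. For i.i.d.\ factors, \citet{han2022} study the required sample size, starting from the formula $\E(Xu)^4=3+(\kappa-3)\sum_ju_j^4$ for a unit vector $u$. \citet{bing2023} give guarantees for a deflation algorithm. Fourth-order criteria for whitened data are also classical in independent component analysis \citep{comon1994}. In particular, \citet[Theorem~2]{miettinen2015} treat the sum of absolute excess kurtoses when at most one of them vanishes. Under (iii) and unit variances, their condition is the absence of ties.

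\noindent\textbf{Identification with Unequal Variances.}
The closest work is \citet{zhao2025}, whose proof is the only one we know of for unequal variances. Their expansions show that $\frac{n}{n-1}\E\,v(\tilde Z,O)$ equals
\[
\sum_{\ell}\sum_j(\kappa_j-3)\sigma_j^4O_{j\ell}^4+2\sum_\ell\Bigl(\sum_j\sigma_j^2O_{j\ell}^2\Bigr)^2 .
\]
The upper bound they then print is $k$ times the value at a permutation, so it is not attained for $k\ge2$. That step can be repaired by using $O_{j\ell}^4\le O_{j\ell}^2$ in the first sum and Jensen's inequality in the second, and the expansions can be shortened by quoting the additivity of cumulants. Even then there are two inequalities and two equality cases to combine, and (iii) is needed for the first bound. Our identity \eqref{eq:identity} is an equivalent expression for the same function. It is reached directly, and it leaves only the sign of each coefficient to check.

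\noindent\textbf{Classical Ingredients.}
The reading of \eqref{eq:varimax} as a variance of squares is the original one of \citet{kaiser1958}. His planar rotation formula is built from $x^2-y^2$ and $2xy$, and our cost is the matching population quantity: $\Delta_{hj}=\Var(X_h^2-X_j^2)-\Var(2X_hX_j)$. The variance of a quadratic form in independent variables is a textbook computation \citep[Chapter~1]{seber2003}, and we derive the case we need. Trading fourth powers for products of squares is the device that links the criterion of \citet{carroll1953} to quartimax. For whitened sources, pairwise sums of excess kurtoses appear in the local stability conditions of \citet{cardoso1996}. Our contribution is to combine these ideas into a short global proof and an exact criterion for arbitrary variances.

\section{Missing proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

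\begin{proof}
The products $X_hX_j$, $h\le j$, are pairwise uncorrelated. Indeed, distinct squares are independent. If $h<j$, then $X_hX_j$ has mean zero, and so does its product with any other member of the list, because one of the independent centered variables $X_h,X_j$ occurs there only once.

For a unit vector $u\in\R^k$, we may therefore add variances in
$(Xu)^2=\sum_ju_j^2X_j^2+2\sum_{h<j}u_hu_jX_hX_j$. This gives
\begin{equation}\label{eq:column}
\Var\bigl((Xu)^2\bigr)
=\sum_j\tau_ju_j^4+4\sum_{h<j}\sigma_h^2\sigma_j^2u_h^2u_j^2
=\sum_j\tau_ju_j^2-\sum_{h<j}\Delta_{hj}u_h^2u_j^2,
\end{equation}
where the second step substitutes $u_j^4=u_j^2-\sum_{h\ne j}u_h^2u_j^2$.

Put $O=\tilde R^\top R$, which ranges over $\cO(k)$ as $R$ does. The sample variance of $n$ i.i.d.\ variables has expectation $\frac{n-1}{n}$ times their variance. Summing \eqref{eq:column} over the columns of $O$, and using that the rows of $O$ have unit length, we get
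\begin{equation}\label{eq:identity}
\frac{n}{n-1}\,\E\,v(\tilde Z\tilde R^\top,R)=\sum_j\tau_j-L(O),
\qquad
L(O)=\sum_{\ell}\sum_{h<j}\Delta_{hj}\,O_{h\ell}^2O_{j\ell}^2 .
\end{equation}

If every $\Delta_{hj}$ is positive, then $L(O)\ge0$, with equality exactly when no column of $O$ has two nonzero entries, that is, when $O\in\cP(k)$. This is \eqref{eq:ident}. If some $\Delta_{hj}\le0$, the rotation by $\pi/4$ in the $(h,j)$ coordinate plane has $L=\Delta_{hj}/2\le0$. It does at least as well as the signed permutations, so \eqref{eq:ident} fails.

Finally, under (iii) the three terms in the second line of \eqref{eq:cost} are nonnegative, and they all vanish exactly when $h$ and $j$ are tied.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ties}}

\begin{proof}
Under (iii), every term of $L$ is nonnegative and $L(I)=0$. By \eqref{eq:identity}, $R$ is a maximizer exactly when every term of $L(O)$ vanishes, that is, when $O_{h\ell}O_{j\ell}=0$ for all $\ell$ and all untied pairs $h\ne j$. Signed permutations satisfy this condition. Now let $R$ be a maximizer and let $j$ be tied to no other concept. Choose $\ell$ with $O_{j\ell}\ne0$. This is the only nonzero entry of its column, so it is $\pm1$, and column $\ell$ of $\tilde Z\tilde R^\top R=\tilde ZO$ is column $j$ of $\tilde Z$ up to sign.
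\end{proof}

\subsection{Proof of Example~\ref{ex:mean}}

\begin{proof}
Here $\kappa_1=\kappa_2=6$, so $\tau_1=20$, $\tau_2=5$ and $\Delta_{12}=17$. For a unit vector $u$, the variable $Xu$ is symmetric, hence uncorrelated with its square. With $m=u_1+u_2$, an entry of $Zu$ is distributed as $m+Xu$, and
\[
\Var\bigl((m+Xu)^2\bigr)=4m^2\Var(Xu)+\Var\bigl((Xu)^2\bigr).
\]
Let $R_\theta$ have columns $(\cos\theta,\sin\theta)^\top$ and $(-\sin\theta,\cos\theta)^\top$. For these columns, $m^2=1\pm\sin2\theta$ and $\Var(Xu)=(3\pm\cos2\theta)/2$, with the upper signs for the first. Summing over both and using \eqref{eq:column},
\[
\frac{n}{n-1}\,\E\,v(Z,R_\theta)=37+2\sin4\theta-\frac{17}{2}\sin^22\theta .
\]
Every signed permutation gives the same value as $\theta=0$, namely $37$. The derivative at $\theta=0$ is $8$, so small positive angles give a larger value.
\end{proof}

\end{document}
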